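\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\breg}{\mathcal{BR}}
\newcommand{\Ng}{\mathcal{N}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\dr}{\,\mathrm{d}}

\title{\bf A Counting Proof of the Bayes Regret Bound for\\
Thompson Sampling in Online Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azizi, Meshi, Zoghi and Karimzadehgan state a Bayes regret bound of
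$22K\sqrt{LT}$ for Thompson sampling in cascading bandits with $L$ items,
lists of length $K$ and $T$ rounds. Their proof uses that the sample has the
law of the true posterior. Under this hypothesis we prove the stronger bound
$13\sqrt{KLT}$ for every prior, by a counting argument whose only
concentration tool is the fourth moment of a sample mean. The hypothesis
cannot be dropped: for Gaussian updates applied to Bernoulli clicks, the
stated bound is false for very large $L$. A separate argument shows that, with
unit likelihood variance, it does hold for that algorithm on every instance
with $L\le e^{24K}$.
\end{abstract}

\section{INTRODUCTION}

An online learning to rank (LTR) system repeatedly shows $K$ out of $L$ items
and learns from the clicks it receives. Thompson sampling (TS) does this by
drawing attraction probabilities from a posterior and ranking the items by the
draw. The main non-contextual result of \citet[Theorem~1]{azizi} is that TS,
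run with Gaussian updates from the prior $\Ng(0,1)$, has Bayes regret
\begin{equation}\label{eq:claim}
  \breg(T)\le 22K\sqrt{LT}
\end{equation}
in the cascade model.

The difficulty in \eqref{eq:claim} is the absence of logarithms. The published
proof follows \citet{bubeckliu}. It introduces the MOSS confidence index,
imports a uniform deviation inequality that \citet{audibert} prove by peeling,
and evaluates four tail integrals. We show that none of these tools is needed.

The statement itself needs care. The first step of the published proof uses
that the sample and the true parameter have the same law given the history.
This property, which we call \emph{posterior matching}, holds when the
algorithm's model is correct. It fails for Gaussian updates on Bernoulli
clicks, a case that \citet{azizi} intend to cover. We treat both situations.

\begin{itemize}
\item Our main contribution is a short proof that posterior matching gives
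$\breg(T)\le13\sqrt{KLT}$ for every prior and all $K,L,T$
(Theorem~\ref{thm:main}). This implies \eqref{eq:claim} and improves it by a
factor $\sqrt K$. The whole proof is Appendix~\ref{app:main}, and it uses no
result from the bandit literature.

\item Without posterior matching, \eqref{eq:claim} cannot be proved for all
$L$, because it is false. For Gaussian updates on clicks it fails under every
non-degenerate i.i.d.\ prior, whatever constant replaces $22$
(Proposition~\ref{prop:false}).

\item For the same misspecified algorithm with unit likelihood variance, we
prove a bound with an extra factor of order $\sqrt{\log L}$. It gives
\eqref{eq:claim}, constant included, for every prior whenever $L\le e^{24K}$
(Theorem~\ref{thm:gauss}).
\end{itemize}

\section{SETTING}

We write $[L]=\{1,\dots,L\}$ and $x_+=\max(x,0)$. The standard normal density
and distribution function are $\varphi$ and $\Phi$.

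A vector $\nu\in[0,1]^L$ of attraction probabilities is drawn from a prior,
which need not be a product measure. In round $t\in[T]$ the agent shows a list
$A_t$ of $K\le L$ distinct items. The user examines them in order and stops at
the first click. We generate the clicks in advance: given $\nu$, the variables
$Z_{i,s}\sim\mathrm{Bern}(\nu_i)$ are independent, and the $s$-th examination
of item $i$ produces a click if and only if $Z_{i,s}=1$. Let $\bar Z_{i,m}$ be
the average of $Z_{i,1},\dots,Z_{i,m}$.

Let $O_{i,t}$ indicate that item $i$ is examined in round $t$, and put
$N_{i,t}=\sum_{s<t}O_{i,s}$. We call a pair $(i,t)$ with $O_{i,t}=1$ an
\emph{examination}; there are at most $KT$ of them. The history $\hist_t$
records all lists and feedback before round $t$. Given $\nu$, $\hist_t$ and
the agent's random choices in round $t$, the item $i=A_t(k)$ is examined with
probability
\begin{equation}\label{eq:w}
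  w_{i,t}=\prod_{l<k}(1-\nu_{A_t(l)}).
\end{equation}
We put $w_{i,t}=0$ for $i\notin A_t$.

The expected reward of a list $A$ under $x\in[0,1]^L$ is
$r(A,x)=1-\prod_{i\in A}(1-x_i)$. It is maximized by the list $A(x)$ of the
$K$ largest coordinates of $x$, taken in decreasing order with ties broken by
index. The frequentist and Bayes regrets are
\[
  \reg(T)=\E\Big[\sum_{t=1}^T \big(r(A(\nu),\nu)-r(A_t,\nu)\big)\Bigm|\nu\Big],
  \qquad \breg(T)=\E[\reg(T)].
\]

\section{THOMPSON SAMPLING FOR LTR}

Algorithm~\ref{alg:ts} is specified by its sampling distributions $P_t$. In
\emph{Gaussian TS} with prior $\Ng(0,1)$ and likelihood variance $\sigma^2$,
the coordinates are drawn independently as
\begin{equation}\label{eq:gts}
  \tnu_{i,t}\sim\Ng\Big(\hnu_{i,t},\frac{\sigma^2}{N_{i,t}+\sigma^2}\Big),
  \qquad \hnu_{i,t}=\frac{S_{i,t}}{N_{i,t}+\sigma^2},
\end{equation}
where $S_{i,t}$ is the sum of the feedback from item $i$ before round $t$.

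\begin{algorithm}[ht]
\caption{TS for LTR}\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
  \STATE Draw $\tnu_t$ from a distribution $P_t$ determined by $\hist_t$
  \STATE Show $A_t=A(\tnu_t)$ and record the feedback of the examined items
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Sampling from the True Posterior}

The following is the property invoked at the start of the proof in
\citet[Appendix~A]{azizi}.

\begin{assumption}[Posterior Matching]\label{asm:match}
For every $t$, the vectors $\tnu_t$ and $\nu$ have the same conditional law
given $\hist_t$.
\end{assumption}

\paragraph{Analysis:} We count the examinations at which the sample exceeds
the truth by more than $u$. To do so, we compare both with a sample mean that
is refreshed only after every $n$-th observation of the item. This mean is a
device of the proof, so $n$ may depend on $u$. By a fourth moment bound, the
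expected number of inaccurate refreshes of an item, \emph{over all time}, is
$O(n^{-2}u^{-4})$. This one estimate controls the distance from the mean to
the truth and, by posterior matching, the distance from the mean to the
sample.

\begin{theorem}[Matched TS]\label{thm:main}
Under Assumption~\ref{asm:match}, for every prior and all $K,L,T$,
Algorithm~\ref{alg:ts} satisfies
\[
  \breg(T)\le 13\sqrt{KLT}\le 22K\sqrt{LT}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The theorem applies to Gaussian TS
with prior $\Ng(0,1)$ when its model is correct. Since a Gaussian mean is not
a probability, this requires a link between feedback and clicks. For example,
let the items have independent relevances $g_i\sim\Ng(0,1)$, let an
examination reveal a score with law $\Ng(g_i,\sigma^2)$, and let the user
click when the score is positive. Then \eqref{eq:gts}, fed with the scores, is
the posterior of $g$. The increasing map $g_i\mapsto\nu_i=\Phi(g_i/\sigma)$
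preserves rankings, so Theorem~\ref{thm:main} applies for every $\sigma>0$.

\subsection{Gaussian Thompson Sampling on Clicks}

Now let \eqref{eq:gts} be fed with the clicks themselves.
Assumption~\ref{asm:match} fails, because $\nu$ is bounded and $\tnu_t$ is
not. The conclusion fails as well.

\begin{proposition}[Counterexample]\label{prop:false}
Let $K=1$ and $\sigma>0$, and let the $\nu_i$ be i.i.d.\ from a fixed
distribution on $[0,1]$ that is not a point mass. For every $C>0$ there are
$L$ and $T$ for which Gaussian TS on clicks has $\breg(T)>C\sqrt{LT}$.
\end{proposition}

This covers Beta priors and $\Ng(0,1)$ conditioned on $[0,1]$. The reason,
made precise in Appendix~\ref{app:false}, is that among very many items the
largest sample is decided by the variances and not by the means.

\paragraph{Analysis:} The obstruction grows very slowly with $L$. To show
this, we again count examinations, and we replace posterior matching by the
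odds argument of \citet{agrawal}. \citet{azizi} leave $\sigma$ unspecified in
their theorem; we take $\sigma=1$.

\begin{theorem}[Gaussian TS on Clicks]\label{thm:gauss}
For every $\nu\in[0,1]^L$, Gaussian TS on clicks with $\sigma=1$ satisfies
\[
  \reg(T)\le 17K\sqrt T+\Big(\sqrt2+4\sqrt{2+\log(L/K)}\Big)\sqrt{KLT}.
\]
In particular, if $L\le e^{24K}$, then $\breg(T)\le22K\sqrt{LT}$ for every
prior and every $T$.
\end{theorem}

We prove this in Appendix~\ref{app:gauss}. Even for $K=1$, the condition
allows $10^{10}$ items.

\section{RELATED WORK}

\paragraph{Cascading bandits:} The problem is due to \citet{kveton15}. The
telescoping step that charges regret to examined items is standard
\citep{kveton15,zong,wangchen}, and we reprove it in one line.
\citet{kveton22} study TS with a known prior. \citet{vial} show that the
minimax regret is $\sqrt{LT}$ up to logarithms, so we make no claim that our
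dependence on $K$ is optimal.

\paragraph{Bayes regret without logarithms:} Exchanging the sample and the
truth inside a function of the history is the idea of \citet{russo}. The proof
closest to ours is that of \citet{bubeckliu}, who obtain $14\sqrt{LT}$ for
$K=1$. From it we keep the integration over deviation levels, and the
conditioning on $\nu$ that avoids a union bound over items. Our change is the
periodically refreshed mean, which lets the fourth moment computation from
Cantelli's proof of the strong law replace the index and the peeling.

A second route for $K=1$ is that of \citet{lattimore}, who obtain the better
bound $\sqrt{2LT}$ from an information ratio for the Tsallis entropy; see
\citet{bubecksellke} for semi-bandits. Those arguments use that an item is
observed with its posterior probability of being optimal. In a cascade this is
false, because a displayed item may go unexamined with a probability that
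depends on $\nu$. Our count needs no such identity, and no potential function
or divergence.

\paragraph{Gaussian TS:} For $K=1$, \citet{agrawal} prove worst-case upper and
lower bounds of order $\sqrt{LT\log L}$. The phenomenon in
Proposition~\ref{prop:false} is therefore theirs; we give a direct argument
for Bernoulli clicks and i.i.d.\ priors. For cascades, \citet{zhong} analyze
Beta TS and a Gaussian variant in which all items share one noise variable.
The pairing of items, the three-term split and the use of the decreasing order
in Appendix~\ref{app:gauss} parallel their analysis of Beta TS. The pairing
goes back to \citet{kveton15}.

\section{CONCLUSION}

Under posterior matching, the bound of \citet{azizi} follows from a
telescoping identity, a fourth moment and a count, with a factor $\sqrt K$ to
spare. For Gaussian updates on clicks it is false in general, and true for
$\sigma=1$ and $L\le e^{24K}$. We have not determined the exact range of $L$
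and $\sigma$ in which it holds, and we do not treat the contextual theorems of
that paper.

\clearpage
\appendix

\section{MATCHED TS PROOF}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M(u)\le KT$ be the expected number of examinations $(i,t)$ with
$\tnu_{i,t}-\nu_i>u$.

\medskip\noindent\emph{Step 1: reduction to $M$.}
For $x,y\in[0,1]^K$, changing one factor at a time gives
\begin{equation}\label{eq:tele}
\begin{split}
  \prod_k(1-y_k)-\prod_k(1-x_k)
  &=\sum_k(x_k-y_k)\prod_{l<k}(1-y_l)\prod_{l>k}(1-x_l)\\
  &\le\sum_k(x_k-y_k)_+\prod_{l<k}(1-y_l).
\end{split}
\end{equation}
By Assumption~\ref{asm:match}, $\E\,r(A(\nu),\nu)=\E\,r(A_t,\tnu_t)$. So
\eqref{eq:tele} and \eqref{eq:w} yield
\[
  \breg(T)=\sum_t\E\big[r(A_t,\tnu_t)-r(A_t,\nu)\big]
  \le\E\sum_{t,i}O_{i,t}(\tnu_{i,t}-\nu_i)_+=\int_0^1M(u)\dr u.
\]

\noindent\emph{Step 2: the count.}
Fix $u>0$ and an integer $n\ge1$. Let $B_i$ be the number of integers $j\ge1$
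with $|\bar Z_{i,jn}-\nu_i|>u/2$. A sum of $m$ i.i.d.\ centered Bernoulli
variables of variance $v\le1/4$ has fourth moment
$mv(1-3v)+3m(m-1)v^2\le3m^2/16$. By Markov's inequality,
\begin{equation}\label{eq:B}
  \E[B_i\mid\nu]\le\sum_{j\ge1}\frac{3}{j^2n^2u^4}\le\frac5{n^2u^4}=:\beta.
\end{equation}
Define the set of items at which a vector $x$ is far from the last refreshed
mean,
\[
  F_t(x)=\big\{i:\ N_{i,t}\ge n,\ \
  |\bar Z_{i,\,n\lfloor N_{i,t}/n\rfloor}-x_i|>u/2\big\}.
\]
The map $F_t$ is determined by $\hist_t$. By the triangle inequality, every
examination with $\tnu_{i,t}-\nu_i>u$ is of at least one of three kinds.
\begin{itemize}
\item $N_{i,t}<n$. There are at most $Ln$ such examinations.

\item $i\in F_t(\nu)$. Then $j=\lfloor N_{i,t}/n\rfloor$ is counted by $B_i$,
and at most $n$ examinations of $i$ share a value of $j$. The expected number
of such examinations is at most $n\sum_i\E B_i\le Ln\beta$.

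\item $i\in F_t(\tnu_t)$. The expected number of these in round $t$ is at most
\[
  \E\,|A(\tnu_t)\cap F_t(\tnu_t)|=\E\,|A(\nu)\cap F_t(\nu)|
  \le\E\sum_{i\in A(\nu)}B_i\le K\beta.
\]
Here we used Assumption~\ref{asm:match}, then that $i\in F_t(\nu)$ forces
$B_i\ge1$, and then \eqref{eq:B}.
\end{itemize}
Thus $M(u)\le Ln+(Ln+KT)\beta$. If $Ln\le KT$, this gives
\begin{equation}\label{eq:M}
  M(u)\le Ln+\frac{10KT}{n^2u^4}.
\end{equation}
If $Ln>KT$, then \eqref{eq:M} holds because $M(u)\le KT$.

\medskip\noindent\emph{Step 3: the choice of $n$.}
Put $\varepsilon=3\sqrt{L/(KT)}$, $\delta=(\varepsilon/u)^{4/3}$ and
$n=\lceil6\delta/\varepsilon^2\rceil$. Then $Ln\le L+\frac23KT\delta$ and
$n^2u^4\ge36/\delta$, so \eqref{eq:M} gives $M(u)\le L+KT\delta$. Therefore
\[
  \breg(T)\le L+KT\int_0^\infty\min\big\{1,(\varepsilon/u)^{4/3}\big\}\dr u
  =L+4KT\varepsilon=L+12\sqrt{KLT}.
\]
If $L\le T$, then $L\le\sqrt{LT}$ and we are done. Otherwise
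$\breg(T)\le T\le\sqrt{LT}$.
\end{proof}

\section{COUNTEREXAMPLE PROOF}\label{app:false}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\mu$ be the mean of $\nu_1$, and let $b>\mu$ be the largest point of its
support. Fix an integer $a\ge1$, put $T=aL$, and let $L\to\infty$. Call item
$i$ \emph{light} in round $t$ if $N_{i,t}\le a$. Since $\sum_iN_{i,t}\le aL$,
at least $L/(a+1)$ items are light in every round.

The means in \eqref{eq:gts} lie in $[0,1]$, and the standard deviation
$s_n=\sigma/\sqrt{n+\sigma^2}$ after $n$ examinations is strictly decreasing
in $n$. Recall that the maximum of $m$ independent standard normals, divided
by $\sqrt{2\log m}$, tends to $1$ in probability. Hence, with probability
$1-o(1)$ uniformly in $t$ and $\hist_t$, some light item has a sample of at
least $(s_a-o(1))\sqrt{2\log L}$, while all items that are not light have
samples of at most $1+(s_{a+1}+o(1))\sqrt{2\log L}$. So the expected number of
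rounds in which the displayed item is not light is $o(T)$.

Each item is displayed at most $a+1$ times while light. The expected total
reward is therefore at most $(a+1)L\mu+o(T)\le T(\mu+1/a+o(1))$. Since
$\E\max_i\nu_i\to b$,
\[
  \liminf_{L\to\infty}\frac{\breg(T)}{\sqrt{LT}}
  \ge\sqrt a\,\Big(b-\mu-\frac1a\Big),
\]
and this exceeds $C$ for large $a$.
\end{proof}

\section{GAUSSIAN TS PROOFS}\label{app:gauss}

Here $\nu$ is fixed and $\sigma=1$. We use Hoeffding's inequality: each of
$\P(\bar Z_{i,m}-\nu_i>u)$ and $\P(\nu_i-\bar Z_{i,m}>u)$ is at most
$e^{-2mu^2}$ for $u\ge0$. Let $h(x)=\Phi(x)/\Phi(-x)$.

\begin{lemma}[Sum of Odds]\label{lem:odds}
Fix an item $j$, and let $z_m=(m\nu_j-\sum_{s<m}Z_{j,s})/\sqrt m$. For all
$u>0$,
\[
  \sum_{m\ge1}\E\,h(z_m-u\sqrt m)\le\frac{8e\pi}{u^2}.
\]
\end{lemma}

\begin{proof}
Let $G\sim\Ng(0,1)$ and $c=\E[G\mid G>0]=\sqrt{2/\pi}$. For all $x$,
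\[
  (\log h)'(x)=\frac{\varphi(x)}{\Phi(x)}+\frac{\varphi(x)}{\Phi(-x)}
  \ge\E\big[G\bigm|G>|x|\big]\ge c.
\]
By a shift of $G$ and the Cauchy--Schwarz inequality,
$\frac12=\E[\ind(G>z)e^{zG-z^2/2}]\le(\Phi(-z)e^{z^2})^{1/2}$. Thus
$h(z)\le h(z_+)\le4e^{z_+^2}$, and $h(z-u\sqrt m)\le4e^{z_+^2}e^{-cu\sqrt m}$.

For $x\ge1$ and $m\ge2$, Hoeffding's inequality gives
\[
  \P(z_m>x)\le\exp\Big(-\frac{2(x\sqrt m-1)^2}{m-1}\Big)\le e^{-2(x^2-1)},
\]
because $(x\sqrt m-1)^2-(m-1)(x^2-1)=(x-\sqrt m)^2$. The final bound also
holds for $m=1$, as $z_1\le1$. So $(z_m)_+^2-1$ is stochastically dominated by
an exponential variable of rate $2$, and $\E\,e^{(z_m)_+^2}\le2e$. Finally,
$\sum_{m\ge1}e^{-cu\sqrt m}\le\int_0^\infty e^{-cu\sqrt y}\dr y=\pi/u^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $m_{i,t}=N_{i,t}+1$ and $\tnu_{i,t}=\hnu_{i,t}+G_{i,t}/\sqrt{m_{i,t}}$,
where the $G_{i,t}$ are independent standard normals. Choose, by a fixed rule,
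a bijection $\pi_t$ from $A_t$ to $A(\nu)$ that fixes their common items. For
$i\in A_t$, either $\pi_t(i)=i$ or $\pi_t(i)\notin A_t$, so
\begin{equation}\label{eq:pair}
  \tnu_{\pi_t(i),t}\le\tnu_{i,t}.
\end{equation}
By \eqref{eq:tele}, the regret in round $t$ is at most
$\sum_{i\in A_t}w_{i,t}(\nu_{\pi_t(i)}-\nu_i)_+$. Hence
\[
  \reg(T)\le\E\sum_t\sum_{i\in A_t}w_{i,t}
  \Big[(\hnu_{i,t}-\nu_i)_++(\tnu_{i,t}-\hnu_{i,t})_+
  +(\nu_{\pi_t(i)}-\tnu_{i,t})_+\Big]=:R_1+R_2+R_3.
\]
By \eqref{eq:w}, we may replace $w_{i,t}$ by $O_{i,t}$ in any of these terms.
We bound each by integrating a count over the level $u>0$, and we note that
$\int_0^\infty\min\{p,q/u^2\}\dr u=2\sqrt{pq}$.

\medskip\noindent\emph{Estimation error.}
We have $\hnu_{i,t}=0$ if $N_{i,t}=0$, and $\hnu_{i,t}\le\bar Z_{i,N_{i,t}}$
otherwise. So the expected number of examinations with $\hnu_{i,t}-\nu_i>u$ is
at most $L\sum_{m\ge1}e^{-2mu^2}\le L/(2u^2)$. It is also at most $KT$, and
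therefore $R_1\le\sqrt{2KLT}$.

\medskip\noindent\emph{Sampling noise.}
For any $x\ge0$, at most $Lx$ examinations have $m_{i,t}\le x$. At any other
examination, $\tnu_{i,t}-\hnu_{i,t}>u$ requires $G_{i,t}>u\sqrt x$. So the
expected number of examinations with $\tnu_{i,t}-\hnu_{i,t}>u$ is at most
$Lx+LTe^{-xu^2/2}$. Put $\ell=\log(L/K)$ and
$\varepsilon=\sqrt{(2+\ell)L/(KT)}$. Use the bound $KT$ for $u<\varepsilon$,
and take $x=(2\ell+4\log(u/\varepsilon))/u^2$ for $u\ge\varepsilon$. This
gives
\begin{align*}
  R_2&\le KT\varepsilon+\int_\varepsilon^\infty
  \frac{L(2\ell+4\log(u/\varepsilon))+KT\varepsilon^2}{u^2}\dr u\\
  &=2KT\varepsilon+\frac{L(2\ell+4)}{\varepsilon}=4\sqrt{(2+\ell)KLT}.
\end{align*}

\noindent\emph{Low samples of optimal items.}
Fix $j\in A(\nu)$, $u>0$ and a round $t$. Put $i=\pi_t^{-1}(j)$, $y=\nu_j-u$,
and
\[
  D=\{l\ne j:\tnu_{l,t}\ge y\},\qquad
  V=\ind(|D|<K)\prod_{l\in D}(1-\nu_l).
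\]
If $\tnu_{i,t}<y$, then all of $D$ precedes $i$ in $A_t$, so $w_{i,t}\le V$;
moreover $\tnu_{j,t}<y$ by \eqref{eq:pair}. If $\tnu_{j,t}\ge y$, then only
items of $D$ can be ranked above $j$, so $w_{j,t}\ge V$. Given $\hist_t$, the
variables $V$ and $\tnu_{j,t}$ are independent. With
$p=\P(\tnu_{j,t}<y\mid\hist_t)$, we obtain
\[
  \E[w_{i,t}\ind(\tnu_{i,t}<y)\mid\hist_t]\le p\,\E[V\mid\hist_t]
  \le\frac p{1-p}\,\E[O_{j,t}\mid\hist_t].
\]
Now $p/(1-p)=h(z_m-u\sqrt m)$ with $m=m_{j,t}$, and each value of $m$ occurs
at no more than one examination of $j$. By Lemma~\ref{lem:odds}, the
expectation of the left side, summed over $t$, is at most
$\min\{T,8e\pi/u^2\}$. Integrating over $u$ and summing over $j$ gives
$R_3\le2K\sqrt{8e\pi T}\le17K\sqrt T$. This proves the first claim.

\medskip\noindent\emph{The constant $22$.}
For $L=1$ the regret is zero. Otherwise the first claim gives
\[
  \frac{\reg(T)}{K\sqrt{LT}}
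  \le\frac{17}{\sqrt L}+\sqrt2+4\sqrt{\frac{2+\log L}{K}}
  \le\begin{cases}
  12.03+1.42+8.20, & 2\le L\le9,\\
  5.67+1.42+13.86, & 9\le L\le e^{10},\\
  0.12+1.42+20.40, & e^{10}\le L\le e^{24K}.
  \end{cases}
\]
Each sum is below $22$. Averaging over the prior proves the second claim.
\end{proof}

\end{document}
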